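\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{^{\uparrow}}

\title{Scheduling jobs that heat up and cool down:\\ a proof by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preemptable jobs are to be scheduled on $m$ identical machines. A job gains heat at a fixed rate while it runs, loses heat at a fixed rate while it waits, and must never overheat. Lambers, Pendavingh, Spieksma and Swennenhuis proved that the sum of completion times is minimized by a schedule that finishes the jobs from shortest to longest, so that one linear program solves the problem. We give a short proof of this theorem. The temperature constraint only bounds the work that a job may receive in an interval of given length, and this bound is the same for all jobs. Feasibility is therefore preserved when the vector of remaining processing times is sorted at every instant. This one operation puts all completion times in the desired order.
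\end{abstract}

\section{Introduction}\label{sec:intro}

In classical machine scheduling, the sum of completion times is minimized by letting short jobs finish first. The usual proof exchanges parts of two jobs that finish in the wrong order. It relies on the fact that the future of a job is restricted only by the amount of work it has left. This is no longer true when each job has a temperature that depends on how it was processed so far. Of two jobs with the same amount of work left, the hotter one may be unable to take over the schedule of the cooler one.

Lambers, Pendavingh, Spieksma and Swennenhuis~\cite{LPSS} showed that, for linear heating and cooling, short jobs should nevertheless finish first. They deduced that the sum of completion times can be minimized in polynomial time, on any number of machines. We prove both statements without choosing a moment of exchange and without comparing the temperatures of two jobs. Given a schedule, we form a new one by the following rule:
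\begin{quote}
at every time, the $k$-th shortest job has as much work left as the $k$-th smallest amount of work left in the given schedule.
\end{quote}
Once feasibility is expressed in terms of work alone, it takes a few lines to verify that this rule yields a feasible schedule.

\subsection{Motivation}\label{sec:motivation}

The model of~\cite{LPSS} was prompted in part by an application of Pham et al.~\cite{Pham}, in which a laser treats several spots on a workpiece and must pause at each spot before it melts. For a prescribed order of completion the model reduces to a linear program, so its tractability comes down to selecting one of $n!$ orders. That selection is the longest argument in~\cite{LPSS}. Our purpose is to shorten it, and to expose the property of the model that is responsible for it.

\subsection{Related Literature}\label{sec:lit}

First, the result we prove consists of Theorems~2 and~3 and Corollaries~1 and~2 of~\cite{LPSS}, and we know of no earlier proof other than the one given there. That proof removes inversions one at a time. For an inverted pair of jobs, it classifies the times at which both have equal remaining work according to which job is hotter, and it exchanges their loads from one particular such time onwards. Six claims then establish feasibility, under the assumption that no job ever reaches the threshold. A limiting argument removes that assumption. Lemmas~\ref{lem:window} and~\ref{lem:sort} below replace all of these steps.

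We retain from~\cite{LPSS} the notion of a normal schedule, the idea of a linear program that records the work at the completion times, and the approximation of fractional schedules by slowing down and time-slicing. Remaining work functions also appear there, and inequality~\eqref{eq:heat} below is their Claim~1. No result of~\cite{LPSS} is used without proof.

Secondly, our two ingredients are known in other contexts. The temperature of a job behaves as the content of a leaky bucket. That a bucket never overflows precisely when its input obeys an affine bound on every interval is basic in network calculus; see Cruz~\cite{Cruz} and Le Boudec and Thiran~\cite{LBT}. That sorting does not increase distances in the maximum norm is also classical. Crandall and Tartar~\cite{CT} show this for every order-preserving map that commutes with adding constants, and we use the same reasoning. What we add is the combination of these two facts, applied to the vector of remaining work.

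Finally, the order of completion has been determined by pairwise exchanges in other preemptive problems. Examples are Baptiste et al.~\cite{Baptiste}, who go on to solve a linear program for equal-length jobs with release times, and Berg et al.~\cite{Berg}, who treat parallelizable jobs. In these models a job carries no temperature.

\section{Problem Statement}\label{sec:probstat}

An instance consists of a number of machines $m\ge 1$, a set of jobs $J=\{1,\dots,n\}$ with rational processing times $p=(p_1,\dots,p_n)$, and rational cooling and heating rates $\alpha<0<\beta$. We number the jobs so that
\[
0<p_1\le p_2\le\dots\le p_n .
\]

A \emph{schedule} $S$ consists of measurable \emph{load functions} $S_j:\R_+\to[0,1]$ with $\sum_{j}S_j(t)\le m$ for all $t$, such that the \emph{remaining work}
\[
R_j(t):=p_j-\int_0^t S_j(u)\,du
\]
is zero for all large $t$. (So a finished job is switched off, which is never harmful.) The \emph{completion time} $C_j$ is the first zero of $R_j$. We write $R(t)$ and $C(S)$ for the vectors with entries $R_j(t)$ and $C_j$.

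The \emph{temperature} of job $j$ is the Lipschitz function $T_j:\R_+\to\R_+$ determined by $T_j(0)=0$ and, for almost all $t$,
\begin{equation}\label{eq:temp}
\frac{d}{dt}T_j(t)=
\begin{cases}
\alpha+(\beta-\alpha)S_j(t) & \text{if } T_j(t)>0,\\
\max\{0,\ \alpha+(\beta-\alpha)S_j(t)\} & \text{if } T_j(t)=0.
\end{cases}
\end{equation}
The schedule is \emph{feasible} if $T_j(t)\le 1$ for all $j$ and $t$.

Following~\cite{LPSS}, we call a schedule \emph{natural} if each $S_j$ is the indicator function of a union of half-open intervals. We call it \emph{normal} if all loads are constant between consecutive points of $\{0,C_1,\dots,C_n\}$. Problem $Qm^{sum}$ asks for the infimum of $\sum_j C_j$ over the feasible natural schedules, together with a feasible normal schedule of that value.

The paper proceeds in two steps.
\begin{itemize}
\item We eliminate the temperatures, and obtain a linear program for the schedules with $C_1\le\dots\le C_n$ (Section~\ref{sec:prep}).
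\item We show by sorting that this linear program solves $Qm^{sum}$ (Section~\ref{sec:sum}).
\end{itemize}

\subsection{An example}\label{sec:example}

Take $m=1$, $p=(3,4)$, $\alpha=-1$ and $\beta=1$. A schedule made of unit time slots is feasible exactly when no job occupies two consecutive slots. The following one is therefore feasible, and it finishes the longer job first.
\[
\begin{array}{l|ccccccccc}
t & 0&1&2&3&4&5&6&7&8\\ \hline
\text{job run in }[t,t+1) & 2&1&2&-&2&1&2&1&-\\
R_1(t) & 3&3&2&2&2&2&1&1&0\\
R_2(t) & 4&3&3&2&2&1&1&0&0
\end{array}
\]
To reverse the order of completion, one would like to exchange the two jobs from some time $t$ with $R_1(t)=R_2(t)$ onwards. At the first such time, $t=1$, this makes job~2 run throughout $[0,2)$. At the last such time, $t=6$, it makes job~1 run throughout $[5,7)$. Both obvious choices thus overheat a job.

\section{Preparatory Insights}\label{sec:prep}

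Put $\sigma:=1/(\beta-\alpha)>0$ and $\rho:=-\alpha/(\beta-\alpha)\in(0,1)$. For $\ell\ge 0$, define
\[
P(\ell):=\Big\{x\in\R^n:\quad 0\le x_j\le\min\{\ell,\ \sigma+\rho\ell\}\ \text{ for all } j\in J,\quad \sum_{j\in J}x_j\le m\ell\Big\}.
\]
The condition $x\in P(\ell)$ is a system of $3n+1$ linear inequalities in $(\ell,x)$. It describes the amounts of work that are allowed in an interval of length $\ell$.

\begin{lemma}\label{lem:window}
Let $R:\R_+\to\R^n$ satisfy $R(0)=p$, and $R(t)=0$ for all large $t$. Then $R$ is the remaining work of a feasible schedule if and only if
\begin{equation}\label{eq:window}
R(s)-R(t)\in P(t-s)\qquad\text{for all }0\le s\le t .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities of~\eqref{eq:window} that do not involve $\sigma$ hold for every schedule, by integration. Conversely, they imply that $R$ is Lipschitz and is the remaining work of the schedule $S:=-dR/dt$, where we take $S(t):=0$ if the derivative does not exist.

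The inequality for job $j$ that involves $\sigma$ reads $H(s,t)\le 1$, where
\[
H(s,t):=\alpha(t-s)+(\beta-\alpha)\big(R_j(s)-R_j(t)\big).
\]
Integrating~\eqref{eq:temp} gives
\begin{equation}\label{eq:heat}
H(s,t)\le T_j(t)-T_j(s),\quad\text{with equality if $T_j>0$ on $(s,t)$.}
\end{equation}
So if $T_j\le 1$ everywhere, then $H(s,t)\le T_j(t)\le 1$. Conversely, suppose that $H\le 1$ everywhere. Given $t$, let $s$ be the last zero of $T_j$ in $[0,t]$. Then $T_j(t)=H(s,t)\le 1$.
\end{proof}

Imposing~\eqref{eq:window} only at time $0$ and at the completion times leads to the following linear program, in the variables $c_0,\dots,c_n\in\R$ and $r^0,\dots,r^n\in\R^n$:
\begin{equation}\label{LP}
\begin{array}{lll}
\min & c_1+\dots+c_n\\[3pt]
\text{s.t.} & 0=c_0\le c_1\le\dots\le c_n,\quad r^0=p,\\[3pt]
& r^i_j=0 & \text{for } 1\le j\le i\le n,\\[3pt]
& r^h-r^i\in P(c_i-c_h) & \text{for } 0\le h<i\le n.
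\end{array}
\end{equation}

\begin{lemma}\label{lem:LP}
\leavevmode
\begin{enumerate}
\item[(a)] Every feasible schedule with $C_1\le\dots\le C_n$ yields a feasible solution of~\eqref{LP} with $c_j=C_j$ for all $j\in J$.
\item[(b)] Every feasible solution of~\eqref{LP} yields a feasible schedule with $C_j\le c_j$ for all $j\in J$, whose loads are constant on each interval $[c_{i-1},c_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $r^i:=R(c_i)$ and apply Lemma~\ref{lem:window}.

For (b), let $R$ interpolate linearly between the values $R(c_i):=r^i$, and let $R(t):=0$ for $t\ge c_n$. This is consistent when $c_h=c_i$, because $P(0)=\{0\}$. As $R_j(c_j)=0$, we only need to verify~\eqref{eq:window}. Since $R$ is constant after $c_n$ and $P(\ell)$ grows with $\ell$, we may assume that $t\le c_n$.

For $u\in(0,1)$, round each time $\tau=(1-\lambda)c_{i-1}+\lambda c_i$, where $0\le\lambda\le1$, to $\tau_u:=c_i$ if $u<\lambda$ and to $\tau_u:=c_{i-1}$ otherwise. This rounding preserves order, so $s_u\le t_u$, and~\eqref{LP} gives
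\[
R(s_u)-R(t_u)\in P(t_u-s_u).
\]
The averages of $\tau_u$ and $R(\tau_u)$ over $u\in(0,1)$ are $\tau$ and $R(\tau)$. Averaging the displayed linear inequalities over $u$ therefore gives~\eqref{eq:window}.
\end{proof}

It remains to relate arbitrary schedules to natural ones; compare~\cite[Theorem~1]{LPSS}. This step plays no part in determining the order of completion.

\begin{proposition}\label{prop:natural}
The infimum of $\sum_j C_j$ over the feasible natural schedules equals its infimum over all feasible schedules.
\end{proposition}

\begin{proof}
Let $S$ be feasible and let $0<\varepsilon<1$. Put $\gamma:=1-\varepsilon+\varepsilon/\rho>1$ and $\delta:=\varepsilon\sigma/2$, and slow $S$ down to the loads $S_j(t/\gamma)/\gamma$. By Lemma~\ref{lem:window}, the work on a job in an interval of length $\ell$ is now at most
\[
\min\{\ell/\gamma,\ \sigma+\rho\ell/\gamma\}\ \le\ \varepsilon\ell/\gamma+(1-\varepsilon)(\sigma+\rho\ell/\gamma)\ =\ \sigma+\rho\ell-2\delta .
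\]
Divide time into slots of length $\delta$. In each slot, every job receives at most $\delta$ units of work, and the total is at most $m\delta$. Rearrange this work by McNaughton's rule~\cite{McN}: lay the amounts end to end in $[0,m\delta)$, cut this segment into $m$ pieces of length $\delta$, and give one piece to each machine. As no amount exceeds $\delta$, no job runs on two machines at once, and we obtain a natural schedule.

Any interval meets at most two slots that it does not contain, so the work on a job in that interval has grown by at most $2\delta$. The natural schedule is therefore feasible by Lemma~\ref{lem:window}. It completes job $j$ by time $\gamma C_j+\delta$, which tends to $C_j$ as $\varepsilon\downarrow 0$.
\end{proof}

\subsection{The example continued}

For the instance of Section~\ref{sec:example} we have $\sigma=\rho=\frac12$. The temperature constraint thus says that neither $R_1$ nor $R_2$ drops by more than $(1+\ell)/2$ in an interval of length $\ell$. Then the same holds for their minimum and their maximum, and we may use these as the new remaining work of jobs~1 and~2.
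\[
\begin{array}{l|ccccccccc}
t & 0&1&2&3&4&5&6&7&8\\ \hline
\min\{R_1(t),R_2(t)\} & 3&3&2&2&2&1&1&0&0\\
\max\{R_1(t),R_2(t)\} & 4&3&3&2&2&2&1&1&0\\
\text{job run in }[t,t+1) & 2&1&2&-&1&2&1&2&-
\end{array}
\]
The new schedule is feasible, and the completion times $(8,7)$ have become $(7,8)$.

\section{Minimizing the sum of completion times}\label{sec:sum}

We now come to the main result. Recall that $p_1\le\dots\le p_n$.

\begin{theorem}[Lambers, Pendavingh, Spieksma and Swennenhuis]\label{thm:main}
Every instance of $Qm^{sum}$ has a feasible normal schedule with $C_1\le\dots\le C_n$ that minimizes $\sum_j C_j$ over all feasible schedules. Such a schedule is obtained by applying Lemma~\ref{lem:LP}(b) to any optimal solution of~\eqref{LP}.
\end{theorem}

By Proposition~\ref{prop:natural}, the value of this schedule is also the infimum over the feasible natural schedules. Program~\eqref{LP} has $O(n^2)$ variables and $O(n^3)$ constraints, with rational coefficients of polynomial size. Since rational linear programs can be solved in polynomial time~\cite{Khachiyan}, we obtain the following.

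\begin{corollary}\label{cor:poly}
There is a polynomial-time algorithm for $Qm^{sum}$, also when $m$ is part of the input.
\end{corollary}

For $x\in\R^n$, let $x\up$ be the vector with the same entries in nondecreasing order. The theorem rests on the next lemma.

\begin{lemma}\label{lem:sort}
For every feasible schedule $S$ there is a feasible schedule $S^*$ with $C(S^*)=C(S)\up$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Running the jobs $1,\dots,n$ one after another at load $\rho$ keeps all temperatures at $0$. So~\eqref{LP} is feasible by Lemma~\ref{lem:LP}(a), and since its objective is nonnegative, it has an optimal solution. Let $(c,r)$ be any such solution. By Lemmas~\ref{lem:sort} and~\ref{lem:LP}(a), every feasible schedule has $\sum_j C_j\ge\sum_j c_j$. The schedule of Lemma~\ref{lem:LP}(b) has $C_j\le c_j$ for all $j$, and hence $C_j=c_j$ for all $j$. It is therefore optimal and normal, and it has $C_1\le\dots\le C_n$.
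\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Let $R$ be the remaining work of $S$, and define
\[
R^*(t):=R(t)\up .
\]
Then $R^*(0)=p\up=p$, and $R^*(t)=0$ for all large $t$. To verify~\eqref{eq:window} for $R^*$, fix $s\le t$ and put $d:=\min\{t-s,\ \sigma+\rho(t-s)\}$. With $\one$ the all-ones vector, Lemma~\ref{lem:window} gives the coordinatewise inequalities
\[
R(t)\ \le\ R(s)\ \le\ R(t)+d\one .
\]
Sorting preserves coordinatewise inequalities and commutes with adding $d\one$, since the $k$-th entry of $x\up$ is $\min_{|K|=k}\max_{j\in K}x_j$. Hence
\[
R^*(t)\ \le\ R^*(s)\ \le\ R^*(t)+d\one .
\]
Sorting also preserves the sum of the entries, so $R^*(s)-R^*(t)\in P(t-s)$. By Lemma~\ref{lem:window}, $R^*$ is the remaining work of a feasible schedule $S^*$.

Finally, $R^*_k(t)=0$ if and only if $S$ has completed at least $k$ jobs by time $t$. So the completion time of job $k$ in $S^*$ is the $k$-th smallest completion time in $S$.
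\end{proof}

\section{Discussion and open questions}\label{sec:open}

The proof of Lemma~\ref{lem:sort} uses only two features of the model. In every interval, each job is subject to one and the same bound on its work, and the machines impose a bound on the total work. The values of these bounds are irrelevant, which is why one machine and many machines are handled alike. Our linear program has more constraints than the one in~\cite{LPSS}, which needs only $O(n^2)$ because it keeps variables for the temperatures. Once the order of completion is known, either program can be used.

We close with comments on three questions raised in~\cite{LPSS}.
\begin{itemize}
\item \emph{Weights.} If $w_1\ge\dots\ge w_n>0$, then sorting the completion times does not increase $\sum_j w_jC_j$. Our proofs then apply with this objective. They do not cover arbitrary weights.
\item \emph{Job-dependent rates.} The common bound is then lost, and Theorem~\ref{thm:main} fails. Take $m=1$, $p=(1,2)$, $\alpha=-\frac1{10}$, and heating rates $\beta_1=2$ and $\beta_2=\frac12$. By~\eqref{eq:heat} we always have $C_1\ge 11$, so any feasible schedule with $C_1\le C_2$ has value at least $22$. Running job~2 on $[0,2)$ and then job~1 at load $\frac1{11}$ is feasible and has value~$15$. Can the best order of completion still be found in polynomial time?
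\item \emph{Avoiding linear programming.} Sorting determines the order of the completion times but not their values. Does the description~\eqref{eq:window} lead to a combinatorial algorithm for these?
\end{itemize}

\end{document}
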